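\documentclass[11pt]{article}
\usepackage{parskip,palatino}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\LARGE Estimating Herd Immunity Thresholds via Node Sampling:\\[1ex]
the Optimal Factor at Low Transmissibility per Contact}

\vspace{3ex}
\textbf{ABSTRACT}
\end{center}
An epidemic threshold tells us whether a pathogen can spread on a contact network. When it can, one needs to know how many people must be vaccinated to stop it. Let $\theta$ be the ratio of the recovery rate to the infection rate per contact, and let $R_0$ be the spectral radius of the network divided by $\theta$. The \emph{herd immunity threshold} $h$ is the smallest fraction of nodes whose removal brings the spectral radius to at most $\theta$. For large $\theta$, we determine the best factor within which $h$ can be estimated from a bounded sample, with no random graph model. On networks with $R_0\le R$, where $R>1$, this factor is
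\[
\alpha(R)=\frac{(1+\sqrt R)^2}{1+2\sqrt R}\quad\text{if } R\le \frac{3+\sqrt5}{2},
\qquad \alpha(R)=2-\frac1R\quad\text{otherwise}.
\]
When $\theta\ge(20/\epsilon)^5$, our estimator attains this factor up to an additive error $\epsilon$. Its sample size is exponential in a polynomial of $R/\epsilon$, and depends neither on the number of nodes $n$ nor on $\theta$. A local vaccination rule attains the same factor. Conversely, when $\log n\ll\theta\ll\sqrt n$, any smaller factor with a small enough additive error requires $\Omega(\sqrt n/\theta)$ sampled nodes. We also show that, for $1\ll K\ll\sqrt\theta$, the quantity $h$ is close to the coverage needed to make outbreaks of more than $K$ cases rare in the stochastic SIR model.

\section{Introduction}

Planning against a contagious disease involves two questions. Can the disease take off? If it can, what share of the population must be immunized to prevent this? In a homogeneously mixing population one number answers both. The disease spreads when its reproduction number $R_0$ exceeds one, and the required coverage is $1-1/R_0$ \citep{anderson}.

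On a contact network the two questions separate. Let $\beta$ be the infection rate per contact, $\mu$ the recovery rate, and $\theta=\mu/\beta$. The usual answer to the first question compares $\theta$ with the spectral radius $\lambda(A)$ of the adjacency matrix. Rigorous versions of this criterion appear in \citet{ganesh}, \citet{draief} and \citet{christoph}. The second question asks for the smallest fraction $h$ of nodes whose removal brings the spectral radius down to $\theta$. This fraction is not a function of $R_0=\lambda(A)/\theta$, and targeted vaccination can beat uniform vaccination even in regular populations \citep{ddz21}.

Computing $h$ is NP-hard \citep{vanmieghem}. \citet{saha} gave polylogarithmic approximations that allow a small excess in the spectral radius. Convex methods are available when infection rates or edge weights can be tuned continuously \citep{preciado,li}. All of these take the whole network as input, and the contact network of a city is rarely available.

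Sampling methods avoid this requirement. \citet{ds} estimated the epidemic threshold from a short random walk under the Chung-Lu model. They asked for model-free estimators, for estimators of other network features, and for confidence intervals. \citet{abs} showed that local samples predict outbreak sizes on locally convergent expanders. Acquaintance immunization \citep{cohen} chooses whom to vaccinate from local information, but it has no guarantee of near-optimality on general networks.

In a separate literature, \citet{parnas} estimated the vertex cover number within a factor $2$ and an additive $\epsilon n$, using a number of queries that depends only on $\epsilon$ and the average degree. Their paper includes Trevisan's $\Omega(\sqrt n)$ lower bound for smaller factors. \citet{yoshida} showed that a linear programming gap determines the best constant-query factor for bounded-degree constraint satisfaction problems. Vertex cover is the case $\theta<1$ of our problem. Our regime is the opposite one, with many contacts that each carry a small risk. Here the degrees are unbounded, and the constraint on the spectral radius is global.

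To our knowledge, no sampling guarantee for $h$ on general networks was known. We find the optimal one for large $\theta$. With $\varphi=(1+\sqrt5)/2$, define
\begin{equation}\label{eq:alpha}
\alpha(R)=
\begin{cases}
(1+\sqrt R)^2/(1+2\sqrt R), & 1\le R\le\varphi^2,\\
2-1/R, & R\ge\varphi^2 .
\end{cases}
\end{equation}
This function is continuous and increases from $4/3$ toward $2$. We prove three results.
\begin{enumerate}
\item Suppose that $\theta\ge(20/\epsilon)^5$, that the average degree is at most $\kappa\theta$, and that $R_0\le R$. Then a sample whose size depends only on $\kappa$, $\epsilon$ and the confidence level gives a confidence interval $[\hat h-\epsilon,\ \alpha(R)\hat h+\epsilon]$ for $h$. A local rule immunizes the network with expected coverage at most $\alpha(R)h+\epsilon$ (Theorem \ref{thm:upper}).
\item For every $R>1$ and $\log n\ll\theta\ll\sqrt n$, a smaller factor with a small enough additive error needs $\Omega(\sqrt n/\theta)$ queries, whatever the computing power (Theorem \ref{thm:lower}). At $\theta=\log^2 n$, the sample size thus jumps from a constant to at least $n^{1/2-o(1)}$ exactly at $\alpha(R)$.
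\item On every network, $h$ is close to the coverage that makes stochastic SIR outbreaks of more than $K$ cases rare, provided $1\ll K\ll\sqrt\theta$ (Theorem \ref{thm:sir}).
\end{enumerate}

Section 2 states the problem and describes the estimator. Section 3 contains the theorems and proofs. Section 4 gives numerical values of the factor, and Section 5 discusses limitations and open questions.

\begin{table}[h]
\centering
\caption{Notation}
\begin{tabular}{|l|l|}
\hline
Symbol & Meaning\\ \hline
$\lambda(A)$, $\lambda(G)$ & spectral radius of a matrix, or of a graph's adjacency matrix\\
$d_u$, $\bar d$, $N(u)$ & degree of $u$, average degree, set of neighbors of $u$\\
$\theta=\mu/\beta$ & recovery rate divided by infection rate per contact\\
$R_0=\lambda(G)/\theta$ & reproduction number\\
$h$ & herd immunity threshold\\
$z_+$ & $\max\{z,0\}$\\ \hline
\end{tabular}
\end{table}

\section{Herd immunity thresholds}

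Let $G=(V,E)$ be a simple undirected graph on $n$ nodes with adjacency matrix $A$. A set $S\subseteq V$ is \emph{immunizing} if $\lambda(G-S)\le\theta$. The herd immunity threshold is
\[
h=\min\{|S|/n:\ S\text{ is immunizing}\}.
\]

\subsection{Problem statement and heuristics}

The investigator knows $\theta$ and can make three kinds of queries: draw a uniform node, ask for the degree of a node, or draw a uniform neighbor of a node. The goal is to estimate $h$ with few queries.

An example shows why some loss is unavoidable. Take $\theta=\log^2 n$ and join each pair of nodes with probability $3\theta/n$. This is a Chung-Lu graph with $R_0\approx3$ and $h\approx2/3$. Now secretly mark $41\%$ of the nodes and forbid edges between marked nodes. Adjust the other edge probabilities so that all expected degrees stay the same. A small sample cannot detect the change, but the marked nodes now form an immunizing set. Both assertions follow from the calculations in Section 3.3, applied with one class of nodes.

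The example suggests that a sample can reveal the coverage needed when the hidden structure is as favorable as possible. We will estimate that coverage. We will then bound the extra cost of vaccinating without knowledge of the hidden structure.

\subsection{A convex relaxation}

Fix $\epsilon\in(0,1)$ and $\kappa\ge1$ with $\bar d\le\kappa\theta$, and put $\eta=\epsilon/20$. Since $\bar d\le\lambda(G)$, any upper bound on $R_0$ that is at least $1$ can serve as $\kappa$. Call a node a \emph{hub} if its degree exceeds $\kappa\theta/\eta$. There are at most $\eta n$ hubs, and we will vaccinate all of them. Let $V'$ be the set of remaining nodes. Until the end of Section 3.2, sums over $u$ run over $V'$, and $\sum_{u\sim v}$ runs over ordered pairs of adjacent nodes in $V'$.

For $y\in[0,1]^{V'}$ and $x\in[0,\infty)^{V'}$, define
\[
F(y,x)=\frac1\theta\sum_{u\sim v}(1-y_u-y_v)_+\,x_ux_v-\sum_u(1-y_u)x_u^2,
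\qquad
\Xi(y)=\max_{x\in[0,1]^{V'}}F(y,x)\ge0 .
\]
Suppose $y$ is the indicator of an immunizing set, restricted to $V'$. Then $F(y,x)\le0$ for all $x$, by the Rayleigh principle. For fractional $y$, the number $(1-y_u-y_v)_+$ is the least possible probability that $u$ and $v$ are both unvaccinated, given vaccination probabilities $y_u$ and $y_v$. Thus $\Xi(y)$ measures how far $y$ is from immunizing under the most favorable correlations.

Let $I=[\eta,\ \eta+\eta^{-2}]$. For $s\in I^{V'}$, with square roots taken entrywise, put
\[
L(y,s)=\sum_u y_u+F(y,\sqrt s).
\]
This function is convex in $y$. It is concave in $s$, because $\sqrt{s_us_v}$ is concave. Our estimator looks for a saddle point of $L$.

\subsection{Sampling based approximation}

Set $T=\lceil256\kappa^2\eta^{-12}\rceil$ and $\gamma=\eta/(4\kappa\sqrt T)$. Each $u\in V'$ starts with $(y_u^1,s_u^1)=(0,\eta)$. In round $t$ it draws one uniform neighbor $v$, independently of all other draws, and computes
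\begin{align*}
g_u^t&=1+s_u^t-\frac{2d_u}{\theta}\,\one\{y_u^t+y_v^t<1\}\sqrt{s_u^ts_v^t},\\
f_u^t&=\frac{d_u}{\theta}\,(1-y_u^t-y_v^t)_+\sqrt{s_v^t/s_u^t}-(1-y_u^t).
\end{align*}
Degrees and neighbors refer to $G$. If $v$ is a hub or $u$ is isolated, the terms involving $v$ are dropped. The node then updates
\begin{equation}\label{eq:update}
y_u^{t+1}=\Pi_{[0,1]}(y_u^t-\gamma g_u^t),\qquad s_u^{t+1}=\Pi_I(s_u^t+\gamma f_u^t),
\end{equation}
where $\Pi$ denotes projection onto an interval. Let $\bar y_u=T^{-1}\sum_{t=1}^Ty_u^t$, and set $\bar y_u=0$ for hubs.

The iteration need not be run on the whole network. A state in round $t+1$ depends on at most two states in round $t$. Hence $\bar y_u$ can be computed recursively with $O(2^T)$ queries, however large the degrees are. This is the local simulation principle of \citet{parnas}, and it gives Algorithm \ref{alg:est}.

\begin{algorithm}[h]
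\caption{CoverageEstimate}\label{alg:est}
\begin{algorithmic}[1]
\Procedure{Estimate}{$G,\theta,\kappa,\epsilon,\delta$}
\State $M\gets\lceil\log(2/\delta)/(2\eta^2)\rceil$.
\For{$i=1,\dots,M$}
\State Erase all stored draws, and draw a uniform node $u$.
\State Compute $Y_i=\bar y_u$ recursively from \eqref{eq:update}. Make the draw for each pair (node, round) when it is first needed, and store it for reuse.
\EndFor
\State \Return $\hat h=(Y_1+\dots+Y_M)/M$.
\EndProcedure
\end{algorithmic}
\end{algorithm}

The variables $Y_i\in[0,1]$ are independent, with common mean
\[
\ell=\frac1n\,\E\sum_u\bar y_u .
\]

\section{Theoretical results on approximation errors}

We first show that $\ell$ is nearly a lower bound for $h$, and then that $\alpha(R)\ell$ is nearly an upper bound. After that we prove that the factor is optimal, and we relate $h$ to actual outbreaks.

\subsection{Convergence of the iteration}

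The proof of the first lemma follows the standard analysis of stochastic gradient methods for saddle points \citep{zinkevich,nemirovski}. We apply it one coordinate at a time, so that the number of rounds does not depend on $n$.

\begin{lemma}\label{lem:saddle}
We have $\ell\le h+2\eta$ and $\E\,\Xi(\bar y)\le2\eta^2n$.
\end{lemma}

\begin{proof}
Let $\bar g^t$ and $\bar f^t$ be the conditional expectations of $g^t$ and $f^t$ given the earlier rounds. Then $\bar g^t$ is a subgradient of $L(\cdot,s^t)$ at $y^t$, and $\bar f^t$ is the gradient of $L(y^t,\cdot)$ at $s^t$.

Put $W=\eta^{-2}$ and $\Gamma=4\kappa\eta^{-3}$, so that $\gamma=W/(\Gamma\sqrt T)$. Since $d_u/\theta\le\kappa/\eta$ and $\eta\le s_u^t\le2\eta^{-2}$, we have $|g_u^t|,|f_u^t|\le\Gamma$. Both $[0,1]$ and $I$ have length at most $W$.

Let $(z^t,e^t)$ stand for either $(y_u^t,g_u^t)$ or $(s_u^t,-f_u^t)$. For every $z$ in the corresponding interval,
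\[
(z^{t+1}-z)^2\le(z^t-z)^2-2\gamma e^t(z^t-z)+\gamma^2\Gamma^2 .
\]
Summing over $t\le T$ gives $\sum_te^t(z^t-z)\le W\Gamma\sqrt T$.

Let $\bar e^t$ be the conditional mean of $e^t$. The variables $\zeta^t=\bar e^t-e^t$ are martingale differences with variance at most $\Gamma^2$, and
\[
\sum_t\zeta^t(z^t-z)\le\sum_t\zeta^t(z^t-z^1)+W\Big|\sum_t\zeta^t\Big| .
\]
The first term on the right has mean zero, and the second has mean at most $W\Gamma\sqrt T$. Therefore
\begin{equation}\label{eq:regret}
\E\max_z\sum_t\bar e^t(z^t-z)\le2W\Gamma\sqrt T\le\eta T/2 .
\end{equation}

Let $y^*$ be the indicator of a smallest immunizing set, restricted to $V'$. Then $L(y^*,s)\le hn$ for all $s$. By convexity and concavity, every $s\in I^{V'}$ satisfies
\begin{align*}
T\,L(\bar y,s)\le\sum_tL(y^t,s)
&\le\sum_t\big[L(y^t,s^t)+\langle\bar f^t,s-s^t\rangle\big]\\
&\le\sum_t\big[L(y^*,s^t)+\langle\bar g^t,y^t-y^*\rangle+\langle\bar f^t,s-s^t\rangle\big].
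\end{align*}
There are at most $2n$ coordinates, so \eqref{eq:regret} gives $\E\max_sL(\bar y,s)\le(h+\eta)n$.

For $x\in[0,1]^{V'}$, take $s_u=\eta+\eta^{-2}x_u^2$. Then $\sqrt{s_us_v}\ge\eta^{-2}x_ux_v$, and so $F(\bar y,\sqrt s)\ge\eta^{-2}F(\bar y,x)-\eta n$. Maximizing over $x$, we obtain
\[
\ell n+\eta^{-2}\,\E\,\Xi(\bar y)\le(h+2\eta)n .
\]
Both terms on the left are nonnegative and $h+2\eta\le2$, so both claims follow.
\end{proof}

\subsection{Accuracy of $\hat h$}

We plan to leave $u$ unvaccinated with probability about $(1-\alpha(R)\bar y_u)_+$. Two facts are available for the analysis: $\bar y$ nearly satisfies the relaxation, and $\lambda(G)\le R\theta$. The next lemma combines them with weights that vary from node to node. It is the source of formula \eqref{eq:alpha}.

\begin{lemma}\label{lem:two}
Let $R\ge1$, $\alpha=\alpha(R)$ and $\psi(y)=(1-\alpha y)_+$. There are functions $a:[0,1]\to[0,2]$ and $b:[0,1]\to[0,\infty)$ such that, for all $y,z\in[0,1]$,
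\begin{gather}
(1-y)\,a(y)^2+R\,b(y)^2\le1,\label{eq:budget}\\
\sqrt{\psi(y)\psi(z)}\le(1-y-z)_+\,a(y)a(z)+b(y)b(z).\label{eq:pair}
\end{gather}
\end{lemma}

\begin{proof}
Define
\begin{equation}\label{eq:ystar}
(w,y_*)=
\begin{cases}
\big(1,\ 1/(1+\sqrt R)\big), & R\le\varphi^2,\\
\big(\alpha/(R-1),\ (R-1)/(2R-1)\big), & R>\varphi^2 .
\end{cases}
\end{equation}
In the second case $w\le1$, because $R^2-3R+1\ge0$. In both cases, substitution gives
\[
\frac{2(\alpha-1)}{y_*}=\alpha+(R-1)w,\qquad \frac{\alpha-1}{y_*^2}=\alpha Rw .
\]
Let $m(y)=1-2y+wy^2=(1-y)^2-(1-w)y^2$. Then
\begin{align}
m(y)-(1-\alpha y)(1-y+Rwy^2)
&=y\big[(\alpha-1)-(\alpha+(R-1)w)y+\alpha Rwy^2\big]\notag\\
&=(\alpha-1)\,y\,(1-y/y_*)^2\ \ge\ 0.\label{eq:square}
\end{align}
In particular, $m(y)>0$ for $y<1/\alpha$. For such $y$, set
\[
a(y)=\sqrt{\psi(y)/m(y)},\qquad b(y)=\sqrt w\,y\,a(y).
\]
For $y\ge1/\alpha$, set $a(y)=b(y)=0$. Now \eqref{eq:square} gives \eqref{eq:budget}. Since $1/\alpha\le3/4$, inequality \eqref{eq:budget} gives $a\le2$.

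Inequality \eqref{eq:pair} is trivial unless $y,z<1/\alpha$. In that case its right side is at least $a(y)a(z)H$, where
\[
H=1-y-z+wyz=(1-y)(1-z)-(1-w)yz .
\]
We have $H>0$, because $m(y)>0$ and $m(z)>0$. Also
\[
H^2-m(y)m(z)=(1-w)(y-z)^2\ge0,
\]
which is a case of Acz\'el's inequality. Hence $a(y)a(z)H\ge\sqrt{\psi(y)\psi(z)}$.
\end{proof}

The next step turns an approximate bound on a quadratic form into an exactly immunizing set. It uses a truncated form of the centrality iteration of \citet{katz}.

\begin{lemma}\label{lem:round}
Let $\eta\in(0,1)$, $\theta\ge\eta^{-5}$ and $\xi\ge0$. Let $G'$ be any graph on a set $V'$ of at most $n$ nodes. Suppose that $\psi\in[0,1]^{V'}$ satisfies
\begin{equation}\label{eq:form}
\frac1\theta\sum_{u\sim v}\sqrt{\psi_u\psi_v}\,x_ux_v\le\sum_ux_u^2+\xi n
\qquad\text{for all }x\in[0,1]^{V'} .
\end{equation}
Then there is a random set $U\subseteq V'$ such that $\lambda(G'[U])\le\theta$ always, and
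\[
\E|U|\ge\sum_u\psi_u-(5\eta+\xi/\eta)\,n .
\]
Whether $u\in U$ depends only on shared random bits and on the restriction of $(G',\psi)$ to a ball of radius $O(\eta^{-3})$ around $u$.
\end{lemma}

\begin{proof}
Put $\sigma=\eta^2$ and $J=\lceil\eta^{-3}\rceil$. Define $x_u^0=\sigma$ and
\[
x_u^{j+1}=\min\Big\{1,\ \sigma+\frac{1-\eta}{\theta}\sum_{v\in N(u)}\psi_vx_v^j\Big\},
\]
with neighbors taken in $G'$. By induction, $x_u^j$ is nondecreasing in $j$. Choose $j$ uniformly from $\{0,\dots,J-1\}$, and write $x=x^j$ and $x^+=x^{j+1}$. Call $u$ \emph{good} if $x_u^+<1$ and $x_u^+-x_u\le\sigma$. Every good node satisfies
\begin{equation}\label{eq:good}
(1-\eta)\sum_{v\in N(u)}\psi_vx_v=\theta(x_u^+-\sigma)\le\theta x_u .
\end{equation}

We bound the weight of the other nodes. The increments at $u$ sum to at most $1$, so
\[
\Pr[x_u^+-x_u>\sigma]\le1/(J\sigma)\le\eta .
\]
Next, monotonicity gives $x_u^+\le\sigma+(1-\eta)\theta^{-1}\sum_{v\in N(u)}\psi_vx_v^+$. Multiply by $\psi_ux_u^+$, sum over $u$, and apply \eqref{eq:form} to the vector $(\sqrt{\psi_u}\,x_u^+)_u$. With $Y=\sum_u\psi_u(x_u^+)^2$, this gives
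\[
Y\le\sigma n+(1-\eta)(Y+\xi n),\qquad\text{so}\qquad Y\le(\eta+\xi/\eta)n .
\]
Nodes with $x_u^+=1$ have total $\psi$-weight at most $Y$. Therefore
\begin{equation}\label{eq:goodweight}
\E\sum_{u\text{ good}}\psi_u\ge\sum_u\psi_u-(2\eta+\xi/\eta)n .
\end{equation}

Put each node $u$ in a set $U_0$ independently, with probability $(1-\eta)^2\psi_u$. Let $X_u=\sum_{v\in N(u)\cap U_0}x_v$, and define
\[
U=\{u\in U_0:\ u\text{ is good and }X_u\le\theta x_u\}.
\]
The restriction of $x$ to $U$ is positive and satisfies $A_Ux\le\theta x$, where $A_U$ is the adjacency matrix of $G'[U]$. Hence $\lambda(G'[U])\le\theta$.

Fix $j$ and a good node $u$. The variable $X_u$ is independent of the event $u\in U_0$. By \eqref{eq:good}, its mean is at most $(1-\eta)\theta x_u$. Its variance is at most its mean, since every $x_v\le1$. Chebyshev's inequality gives
\[
\Pr[X_u>\theta x_u]\le\frac{1}{\eta^2\theta x_u}\le\frac1{\eta^4\theta}\le\eta .
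\]
So $u\in U$ with probability at least $(1-\eta)^3\psi_u\ge\psi_u-3\eta$. Together with \eqref{eq:goodweight}, this proves the bound on $\E|U|$. The construction uses only the ball of radius $J+1$ around each node.
\end{proof}

We can now prove the main guarantee.

\begin{theorem}\label{thm:upper}
Let $\epsilon,\delta\in(0,1)$, let $\kappa,R\ge1$, and let $\theta\ge(20/\epsilon)^5$. Let $G$ be any graph with $\bar d\le\kappa\theta$ and $R_0\le R$.
\begin{enumerate}
\item[(a)] Algorithm \ref{alg:est} makes $\exp(O(\kappa^2\epsilon^{-12}))\log(2/\delta)$ queries. With probability at least $1-\delta$,
\[
\hat h-\epsilon\le h\le\alpha(R)\,\hat h+\epsilon .
\]
\item[(b)] There is a randomized rule that always produces an immunizing set $S$, with
\[
\E|S|/n\le\alpha(R)\,h+\epsilon .
\]
Each node decides whether it is in $S$ from the parameters, shared random bits, and its neighborhood of radius $O(\kappa^2\epsilon^{-12})$.
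\end{enumerate}
\end{theorem}

\begin{proof}
Write $\alpha=\alpha(R)$. Let $\psi_u$, $a_u$ and $b_u$ be the functions of Lemma \ref{lem:two} evaluated at $\bar y_u$. Fix $x\in[0,1]^{V'}$. The vector $(a_ux_u/2)_u$ lies in $[0,1]^{V'}$, and $\lambda(G[V'])\le R\theta$. By \eqref{eq:pair} and then \eqref{eq:budget},
\begin{align*}
\frac1\theta\sum_{u\sim v}\sqrt{\psi_u\psi_v}\,x_ux_v
&\le\frac1\theta\sum_{u\sim v}(1-\bar y_u-\bar y_v)_+\,a_ux_u\,a_vx_v+\frac1\theta\sum_{u\sim v}b_ux_u\,b_vx_v\\
&\le4\,\Xi(\bar y)+\sum_u(1-\bar y_u)a_u^2x_u^2+R\sum_ub_u^2x_u^2\\
&\le4\,\Xi(\bar y)+\sum_ux_u^2 .
\end{align*}
Thus \eqref{eq:form} holds on $G[V']$ with $\xi=4\,\Xi(\bar y)/n$. Lemma \ref{lem:saddle} gives $\E\xi\le8\eta^2$.

Apply Lemma \ref{lem:round} conditionally on $\bar y$, and let $S=V\setminus U$. This set is always immunizing. There are at most $\eta n$ hubs, and $1-\psi_u\le\alpha\bar y_u$. Hence
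\begin{equation}\label{eq:sandwich}
\ell-2\eta\ \le\ h\ \le\ \E|S|/n\ \le\ \eta+\alpha\ell+5\eta+8\eta\ =\ \alpha\ell+14\eta .
\end{equation}
Since $\alpha<2$, it follows that $\E|S|/n\le\alpha h+18\eta$. The rule has radius $O(T+\eta^{-3})$, which proves (b).

By Hoeffding's inequality, $|\hat h-\ell|\le\eta$ with probability at least $1-\delta$. On this event, \eqref{eq:sandwich} gives $\hat h-3\eta\le h\le\alpha\hat h+16\eta$. The number of queries is $O(2^TM)$, which proves (a).
\end{proof}

Algorithm \ref{alg:est} does not use $R$. If no bound on $R_0$ is known, the interval $[\hat h-\epsilon,\ 2\hat h+\epsilon]$ is valid under the remaining assumptions.

If $\bar d$ is known, the uniform draws can be replaced by independent draws from the stationary distribution of the random walk, the distribution used by \citet{ds}. Indeed, if $d_u\le\eta^2\theta/4$, then $g_u^t>0$ in every round, so $\bar y_u=0$. For a stationary node $u$, the variable $\bar d\,\bar y_u/d_u$ therefore has mean $\ell$ and lies in $[0,4\kappa\eta^{-2}]$. Hoeffding's inequality again applies, with $M$ multiplied by $16\kappa^2\eta^{-4}$.

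\subsection{Optimality of the factor}

For the lower bound we allow a stronger query, which returns the full neighbor list of any chosen node. Each of our three queries can be simulated by one such query. The construction hides a partition behind equal expected degrees, as in the planted partition model \citep{mns} and in Trevisan's argument \citep{parnas}. The example of Section 2.1 is not extremal when $R<\varphi^2$. To cover all $R$, we attach a small supercritical group to a large population that is just below its own threshold.

\begin{theorem}\label{thm:lower}
Let $R>1$ and $1\le\alpha'<\alpha(R)$. There are constants $\epsilon,c_0>0$ with the following property. Let $\theta=\theta(n)$ satisfy $\theta/\log n\to\infty$ and $\theta=o(\sqrt n)$. Suppose that, on every $n$-node graph with $R_0\le R$, an algorithm returns $\hat h$ satisfying
\[
\hat h-\epsilon\le h\le\alpha'\hat h+\epsilon
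\]
with probability at least $2/3$. Then, for all large $n$, it makes at least $c_0\sqrt n/\theta$ neighbor-list queries in the worst case.
\end{theorem}

\begin{proof}
\emph{Constants.} Choose $r\in(1,R)$ with $\alpha(r)>\alpha'$, and define
\[
\rho(y)=\frac{1-y+ry}{1-y+ry^2}.
\]
Let $y_*$ be given by \eqref{eq:ystar}, with $r$ in place of $R$. Substitution shows that $\rho(y_*)=\alpha(r)$. Also $(r-1)/(2r-1)\le y_*<1/2$. When $r\le\varphi^2$, the first of these inequalities is equivalent to $r-1\le\sqrt r$, which holds in that range.

Fix $y\in(y_*,1/2)$ with $\rho(y)>\alpha'$, and put $k=1-y$. Then $r(1-2y)<k$, so
\[
\tau_0=\frac{k^2}{k-r(1-2y)}
\]
is positive. It satisfies
\[
1-\frac{\tau_0}{1+r\tau_0}=1-\frac{k^2}{k+ry^2}=y\rho(y)>\alpha'y .
\]
Fix $\tau>\tau_0$ with $1-\tau/(1+r\tau)>\alpha'y$. Fix $c\in(0,R-r)$ with $c^2\tau<1$, and put $r_2=1-c^2\tau$. For $\psi_1,\psi_2\in[0,1]$ and $\nu\in(0,1)$, define
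\begin{gather*}
B(\psi_1,\psi_2)=\begin{pmatrix}r\psi_1&c\sqrt{\psi_1\psi_2}\\ c\sqrt{\psi_1\psi_2}&r_2\psi_2\end{pmatrix},\\
h_0(\nu)=\min\big\{\nu(1-\psi_1)+(1-\nu)(1-\psi_2):\ \lambda(B(\psi_1,\psi_2))\le1\big\}.
\end{gather*}
The point $(0,1)$ is feasible, so $h_0(\nu)\le\nu$. Hence the minimizers have $\psi_2\to1$ as $\nu\to0$. Any limit point $(\psi_1,1)$ is feasible, so
\[
(1-r\psi_1)\,c^2\tau\ge c^2\psi_1,\qquad\text{that is,}\qquad\psi_1\le\tau/(1+r\tau).
\]
It follows that $\liminf_{\nu\to0}h_0(\nu)/\nu>\alpha'y$. We can therefore fix $\nu$, and then $\epsilon>0$, such that
\begin{equation}\label{eq:gap}
h_0(\nu)>\alpha'(y\nu+2\epsilon)+2\epsilon .
\end{equation}

\emph{Two models.} Split $V$ into known classes $V_1$ and $V_2$, of sizes $n_1=\lfloor\nu n\rfloor$ and $n_2=n-n_1$. In the \emph{null} model, edges appear independently with probabilities
\[
\frac{\theta r}{n_1}\ \text{inside }V_1,\qquad
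\frac{\theta c}{\sqrt{n_1n_2}}\ \text{between the classes},\qquad
\frac{\theta r_2}{n_2}\ \text{inside }V_2 .
\]
In the \emph{planted} model, each node of $V_1$ is first marked independently with probability $y$. The edge probability inside $V_1$ is then multiplied by $0$, $1/k$ or $(1-2y)/k^2$, according as two, one or none of the endpoints are marked. Given the status of one endpoint, this multiplier has mean $1$, because
\begin{equation}\label{eq:mean}
k\cdot\frac1k=1,\qquad y\cdot\frac1k+k\cdot\frac{1-2y}{k^2}=1 .
\end{equation}
Let $p=O(\theta/n)$ be the largest edge probability in either model.

\emph{Their thresholds.} We use the matrix Bernstein inequality \citep{tropp}. It states that independent centered symmetric $n\times n$ matrices with $\|X_i\|\le1$ and $\|\sum_i\E X_i^2\|\le v$ satisfy
\[
\Pr\Big[\Big\|\sum_iX_i\Big\|\ge z\Big]\le2n\exp\Big(-\frac{z^2}{2v+2z/3}\Big).
\]
Let $P$ be the block-constant matrix of edge probabilities given the marks, with the blocks extended over the diagonal. The diagonal has norm at most $p$. Taking one summand per pair of nodes and $v=O(\theta)$, we get $\|A-P\|=o(\theta)$ with probability $1-o(1)$. The same bound then holds simultaneously for all principal submatrices. Also with probability $1-o(1)$, the marked fraction of $V_1$ is $y+o(1)$. We work on these events.

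In both models, the block of $P$ on $V_1$ has row sums $\theta(r+o(1))$. The block on $V_2$ has norm $\theta r_2<\theta r$, and the off-diagonal part has norm $\theta c$. Hence $R_0\le r+c+o(1)\le R$ for large $n$.

In the null model, suppose that $S$ leaves fractions $\psi_1$ and $\psi_2$ of the two classes. Then
\[
\lambda(G-S)=\theta\big(\lambda(B(\psi_1,\psi_2))+o(1)\big),
\]
uniformly in $S$. Since $B$ is homogeneous of degree one in $(\psi_1,\psi_2)$, this gives $h\ge h_0(\nu)-o(1)$.

In the planted model, remove the marked nodes. The remaining spectral radius is $\theta(\lambda(B')+o(1))$, where
\[
B'=\begin{pmatrix}r(1-2y)/k&c\sqrt k\\ c\sqrt k&r_2\end{pmatrix}.
\]
Both diagonal entries are below $1$, and $\det(\mathrm{Id}-B')=c^2k(\tau/\tau_0-1)>0$. So $\lambda(B')<1$, and $h\le y\nu+o(1)$.

By \eqref{eq:gap}, the event $\hat h>y\nu+2\epsilon$ has probability at least $2/3-o(1)$ in the null model. It has probability at most $1/3+o(1)$ in the planted model.

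\emph{Indistinguishability.} Suppose the algorithm makes $Q\le c_0\sqrt n/\theta$ queries, so that $Qp\le1/2$ for large $n$. Fix its random bits, and assume without loss of generality that it never repeats a query. Consider a history of $j$ queries that is possible in both models. Let $Z$ be the set of queried nodes, and let $u$ be the next query. The new information is $(A_{uv})_{v\notin Z\cup\{u\}}$. In the null model these bits are independent and have their original probabilities.

In the planted model, condition also on the marks of $Z\cup\{u\}$. The likelihood of the history then factorizes over the other nodes. So their marks are still independent, and so are the new bits.

If $v$ has no neighbor in $Z$, its likelihood factor lies in $[1-jp,1]$. Its marking probability has therefore changed by at most $2jp$. By \eqref{eq:mean}, the probability that $A_{uv}=1$ differs from its null value by at most $2jp^2$. If $v$ has a neighbor in $Z$, the difference is at most $p$.

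Let $N_j$ be the number of nodes outside $Z$ with a neighbor in $Z$. The laws of the next answer in the two models differ in total variation by at most $2njp^2+pN_j$. This bound survives averaging over the marks on which we conditioned. In the null model, $\E N_j\le jnp$. Coupling the two histories until their first disagreement bounds their total variation distance by
\[
\sum_{j<Q}3jnp^2\le2Q^2np^2=O(c_0^2).
\]
For small $c_0$ this is below $1/10$. That contradicts the gap of $1/3-o(1)$ found above.
\end{proof}

The same two models show that the factor in Theorem \ref{thm:upper}(b) is optimal among rules of bounded radius. Take $\theta=\log^2n$. With high probability all degrees are $O(\theta)$, so the expected coverage of such a rule can be estimated with polylogarithmically many queries. A rule with a smaller factor and a small enough additive error would then distinguish the models.

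\subsection{Actual outbreaks}

The spectral criterion is only an approximation to the behavior of an epidemic. We now show that it gives the right coverage when $\theta$ is large.

In the stochastic SIR model, an infected node stays infectious for an exponential time of rate $\mu$. During that time it contacts each neighbor at rate $\beta$, and it infects the neighbor if the neighbor is susceptible. The infection is introduced at a uniform node of $V$, and nothing happens if that node is vaccinated. Let $h_{\rm SIR}(K,\eta)$ be the smallest coverage for which the probability of more than $K$ cases is at most $\eta$.

The upper bound below uses standard path counting \citep{draief}. The lower bound adapts an idea of \citet{ddz22}, who showed that vaccinating according to the maximal endemic equilibrium achieves herd immunity.

\begin{theorem}\label{thm:sir}
Let $\eta\in(0,1)$, and let $K$ be an integer with $2\eta^{-2}\le K\le\sqrt{\eta\theta}$. Then, on every graph,
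\[
h-7\eta\le h_{\rm SIR}(K,\eta)\le h+2\eta .
\]
\end{theorem}

\begin{proof}
Let $S$ be a smallest immunizing set. Vaccinate each other node independently with probability $\eta$, and let $S'$ be this additional set. Every case is joined to the seed by a self-avoiding path of unvaccinated nodes, each of which contacts the next.

The graph $G-S$ has at most $n\theta^j$ paths with $j$ edges, counted with a direction. Such a path avoids $S'$ with probability $(1-\eta)^{j+1}$. It transmits with probability $(\beta/(\beta+\mu))^j\le\theta^{-j}$, since its senders are distinct. So the expected number of cases $C(S')$, given $S'$, has mean at most $1/\eta$.

It follows that $|S'|/(\eta n)+\eta\,C(S')\le2$ for some choice of $S'$. For this choice the coverage is at most $h+2\eta$. By Markov's inequality, more than $K$ cases occur with probability at most $2/(\eta K)\le\eta$. This proves the upper bound.

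For the lower bound, let $S$ attain $h_{\rm SIR}(K,\eta)$, and put $G'=G-S$. Consider the branching process on $G'$ in which every contact creates a new infectious individual. Let $q_u$ be its survival probability when started from $u$.

The epidemic agrees with this process until a contact reaches a previously infected node. While there are at most $K$ cases, each infectious node makes such contacts at rate at most $\beta K$. The first $K$ cases have expected total infectious time at most $K/\mu$. So such a contact occurs during this phase with probability at most $K^2/\theta\le\eta$. Therefore
\[
\frac1n\sum_{u\notin S}q_u\le2\eta .
\]

Let $A'$ be the adjacency matrix of $G'$. Averaging over the infectious period shows that $q$ is the limit of the iterates, started from the all-ones vector, of the monotone map
\[
\Phi(z)_u=\frac{(A'z)_u}{\theta+(A'z)_u}.
\]
Put $\psi_u=1-q_u>0$. The equation $q=\Phi(q)$ reads $\psi_u(A'q)_u=\theta q_u$.

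Consider a component of $G'$ with spectral radius above $\theta$. A small positive multiple $z$ of its Perron vector satisfies $\Phi(z)\ge z$, so $q\ge z>0$ on this component. There the matrix $\mathrm{diag}(\psi)A'$ has a positive eigenvector with eigenvalue $\theta$. Hence the similar matrix $(\sqrt{\psi_u\psi_v}A'_{uv})$ has spectral radius $\theta$ on this component. On every other component its spectral radius is at most $\theta$, because $\psi\le1$.

Thus \eqref{eq:form} holds with $\xi=0$. Also $\theta\ge K^2/\eta\ge\eta^{-5}$, so Lemma \ref{lem:round} gives
\[
hn\le n-\E|U|\le|S|+\sum_{u\notin S}q_u+5\eta n\le|S|+7\eta n . \qedhere
\]
\end{proof}

In the range of Theorem \ref{thm:sir}, Theorems \ref{thm:upper}(a) and \ref{thm:lower} therefore also apply to $h_{\rm SIR}(K,\eta)$. The additive error grows by $O(\eta)$ in the first, and $\eta$ must be a small enough constant in the second.

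\section{Numerical values}

Table \ref{tab:alpha} evaluates \eqref{eq:alpha}. No simulations are reported in this paper.

\begin{table}[h]
\centering
\caption{The optimal factor on networks with $R_0\le R$, for large $\theta$}\label{tab:alpha}
\begin{tabular}{|c|cccccccc|}
\hline
$R$ & $\downarrow1$ & $1.5$ & $2$ & $2.5$ & $\varphi^2$ & $3$ & $5$ & $10$\\ \hline
$\alpha(R)$ & $1.333$ & $1.435$ & $1.522$ & $1.601$ & $1.618$ & $1.667$ & $1.800$ & $1.900$\\ \hline
\end{tabular}
\end{table}

The factor does not tend to $1$ as $R\downarrow1$. Near that limit, the hard instances need only a small coverage. However, the coverage is concentrated in a small group, about half of which must be vaccinated even in the favorable case. The hidden structure of that group still matters.

\section{Discussion}

We asked how much a small sample reveals about the vaccination coverage that a network needs. For large $\theta$ and $R_0\le R$, a bounded sample determines this coverage within the factor $\alpha(R)$ and a small additive error. In the range of Theorem \ref{thm:lower}, no better factor is possible with $o(\sqrt n/\theta)$ queries. The upper bound needs no model for the network and no assumption of expansion or fast mixing. The lower bound shows that a network can look locally like a Chung-Lu graph and still need substantially less vaccine than that model predicts.

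Several questions remain open. Our sample size is exponential in a polynomial of $\kappa/\epsilon$, and we do not know whether a polynomial sample can attain $\alpha(R)$. We have not determined the optimal factor when $\theta$ is a small constant. Nor do we know the exact number of queries needed below $\alpha(R)$. Directed and time-varying networks would need new ideas, since our relaxation relies on the symmetry of $A$.

\subsection{Scope of the guarantees}

The constants in Theorem \ref{thm:upper} are far too large for a field survey, and we have not optimized them. The additive error makes the interval uninformative when $h$ is smaller than $\epsilon$. We assume a perfect vaccine and error-free answers to queries. Theorem \ref{thm:sir} concerns outbreaks of more than $K$ cases. A smaller coverage may suffice if the only aim is to prevent outbreaks that reach a positive fraction of the population.

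\end{document}
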